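# The Exact Threshold for Exploding Gradients in Long Expressive Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which bounds on the recurrent weights protect Long Expressive Memory (LEM) from exploding gradients. If the recurrent matrices have $\infty$-norm below $4/5$, then the gradient is bounded independently of the sequence length, the time step, the input weights and the biases. Under any bound above $4/5$, there is a fixed LEM whose gradient grows exponentially, whatever the time step. More generally, we find the boundary between the two regimes in closed form, as a function of the four recurrent norms. We also prove that LEM remains expressive in the stable regime. With arbitrarily small recurrent weights, it approximates multiscale systems with contracting fast dynamics over the whole slow time horizon. The required width is independent of the time scales and optimal up to logarithmic factors.

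## 1 Introduction

Recurrent models for speech, text and scientific time series are trained by differentiating through many steps of one update rule. The resulting products of Jacobians can grow or decay exponentially, which is the *exploding and vanishing gradients problem* (Pascanu et al., 2013). Gates slow the decay, and bounds on the recurrent weights limit the growth. However, gates that depend on the hidden state create further paths for growth, and bounds on the weights may reduce what the model can represent.

Long Expressive Memory (Rusch et al., 2022) was designed to combine stable gradients with expressivity. Its authors bounded the gradient at step $n$ by $O(t_n+t_n^2)$, where $t_n=n\Delta t$ and the time step $\Delta t$ is sufficiently small. They also proved that LEM approximates multiscale dynamical systems for a fixed number of steps. The smallness condition in the first result forces $t_n=O(1)$. The second result uses $\Delta t=1$ and does not control the weights. Hence the first does not cover long sequences at a fixed time step, and the two need not apply to the same network.

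This leaves the problem of *finding exactly which weight bounds keep the gradient bounded on sequences of every length, and deciding how expressive LEM is under those bounds.*

Our approach rests on a simple observation. A gate can only amplify a perturbation by moving its neuron, whereas the activation function is most sensitive near zero. An identity for the square of the state measures this trade-off exactly. We obtain the following results in Section 4:

- we bound the gradient uniformly in $n$ and $\Delta t$ whenever an explicit loop gain $\Lambda$ is below $1$, which for equal norms means that they are below $4/5$;
- we show that the gradient can grow exponentially whenever $\Lambda>1$, so this condition is sharp; and
- we prove that LEMs with arbitrarily small $\Lambda$ approximate multiscale systems for a number of steps proportional to the scale separation, with nearly matching upper and lower bounds on the width.

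Section 3 describes earlier work and Section 5 discusses limitations. All proofs are in the Supplementary Material (**SM**).

## 2 Long Expressive Memory

Let $\sigma=\tanh$ and $\hat\sigma(x)=\frac12(1+\tanh(x/2))$. For a time step $0<\Delta t\le1$ and inputs $u_n\in\mathbb R^m$, LEM evolves hidden states $y_n,z_n\in\mathbb R^d$ from $y_0=z_0=0$ by

$$
\begin{aligned}
\boldsymbol{\Delta t}_n&=\Delta t\,\hat\sigma(W_1y_{n-1}+V_1u_n+b_1),\\
\overline{\boldsymbol{\Delta t}}_n&=\Delta t\,\hat\sigma(W_2y_{n-1}+V_2u_n+b_2),\\
z_n&=(1-\boldsymbol{\Delta t}_n)\odot z_{n-1}+\boldsymbol{\Delta t}_n\odot\sigma(W_zy_{n-1}+V_zu_n+b_z),\\
y_n&=(1-\overline{\boldsymbol{\Delta t}}_n)\odot y_{n-1}+\overline{\boldsymbol{\Delta t}}_n\odot\sigma(W_yz_n+V_yu_n+b_y).
\end{aligned}\tag{1}
$$

The output is $\omega_n=\mathcal Wy_n$, and we call $d$ the width. Each update is a convex combination, so $X_n=(z_n,y_n)$ stays in $[-1,1]^{2d}$.

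Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces. We write

$$
\eta_j=\|W_j\|\quad(j=1,2,z,y),\qquad \eta=\max_j\eta_j,\qquad U=\max\{1,\sup_n\|u_n\|\}.
$$

The symbol $\theta$ stands for any entry of a weight matrix or bias in (1). As in Rusch et al. (2022), the loss is $\mathcal E_n=\frac12\|y_n-\bar y_n\|_2^2$ for a ground truth $\bar y_n$. Since

$$
|\partial_\theta\mathcal E_n|\le\|y_n-\bar y_n\|_1\,\|\partial_\theta y_n\|,
$$

it suffices to state upper bounds for the derivatives of the hidden states.

## 3 Related Work

We first compare with Proposition 4.2 of Rusch et al. (2022). With $\Gamma=2(1+\eta)(1+3\eta)$, it bounds the gradient by a multiple of $t_n+\Gamma t_n^2$. Its proof requires

$$
(1+\Gamma\Delta t/2)^j\le1+\Gamma j\Delta t\qquad(j<n),\tag{2}
$$

which confines $t_n$ to a bounded interval. An accompanying remark infers polynomial growth for $\Delta t=n^{-a}$ with $a<1$. Our results show that this conclusion holds for $\eta\le4/5$ and fails in general above $4/5$. Erichson et al. (2025) study gradients and universality for a related model with delays.

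Sufficient conditions for stability are known for LSTMs (Miller & Hardt, 2019), GRUs (Bonassi et al., 2021) and minimal gated units (De Carli et al., 2026). In the first two works, the admissible recurrent gate weights shrink to zero as the gates are allowed to close, which is the regime of long memory. Other criteria linearize at the origin (Fioratti et al., 2026). For LEM this gives the threshold $1$, which is too large. Zucchet & Orvieto (2024) point out that parameter gradients can grow with the memory even when Jacobians do not explode. We know of no earlier sharp threshold for LEM.

State-dependent norms are standard in contraction analysis (Lohmiller & Slotine, 1998), and the identity behind ours is the recursive update of a variance (Welford, 1962). Our unstable example moves one neuron at a time, in the spirit of chaotic relaxation (Chazan & Miranker, 1969).

On the approximation side, recurrent networks approximate fading-memory and stable systems for all time (Grigoryeva & Ortega, 2018; Hanson & Raginsky, 2020). Pan et al. (2024) and Jiao et al. (2024) give quantitative results. Rates governed by the square of the width are known for feedforward ReLU networks (Shen et al., 2020). Our contribution is to obtain such a rate uniformly in the time scales and inside the gradient-stable regime.

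The construction uses waveform relaxation (Lelarasmee et al., 1982), the nested iteration of multigrid methods, finite differences of the activation (Mhaskar, 1996; De Ryck et al., 2021), and the polynomial splitting of Paterson & Stockmeyer (1973). Time scales are encoded in gate biases, as in Tallec & Ollivier (2018) and Rusch et al. (2022). The lower bounds on the width follow the methods of DeVore et al. (1989) and Yarotsky (2017).

## 4 Rigorous Analysis of LEM

**Gradient bounds for every sequence length.** For $a,w\ge0$, define

$$
G(a,w)=\max_{0\le c\le1}\big[ac+w(1-c^2)\big]=
\begin{cases}w+\dfrac{a^2}{4w},&a<2w,\\[4pt] a,&a\ge2w.\end{cases}
$$

This turns out to be the worst-case gain of a neuron whose gate weights have norm $a$ and whose activation weights have norm $w$. The *loop gain* of LEM is

$$
\Lambda=G\big(\eta_2,\ \eta_y\,G(\eta_1,\eta_z)\big).\tag{3}
$$

If all four norms equal $\eta$, then $\Lambda=\eta$ for $\eta\le\frac25$ and $\Lambda=\frac15+\frac54\eta^2$ for $\eta\ge\frac25$. Thus $\Lambda$ crosses $1$ at $\eta=\frac45$. The following bound is proved in **SM** §A.1.

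**Proposition 4.1.** *If $\Lambda<1$, then for all $\Delta t\in(0,1]$, all $n$ and every parameter $\theta$,*

$$
\|\partial_\theta y_n\|\le\frac{\max\{1,\eta_y\}\,U}{1-\Lambda}.
$$

*In particular, $\|\partial_\theta y_n\|\le 20U/(16-25\eta^2)$ whenever $\eta<4/5$.*

The input weights and biases are unrestricted. The gates may therefore be arbitrarily close to zero, and the memory arbitrarily long. At the critical value, the growth is at most linear (**SM** §A.2).

**Proposition 4.2.** *If $\eta\le4/5$, then for all $\Delta t\in(0,1]$ and $k\le n$,*

$$
\left\|\frac{\partial X_n}{\partial X_k}\right\|\le5,\qquad\|\partial_\theta X_n\|\le5Ut_n.
$$

**Sharpness of the threshold.** The converse of Proposition 4.1 is proved in **SM** §A.3.

**Proposition 4.3.** *Let $\eta_1,\eta_2\ge0$ and $\eta_z,\eta_y>0$ be numbers for which (3) gives $\Lambda>1$. There exist weights and biases with $\|W_j\|\le\eta_j$, a bias entry $\theta$ and a constant $c>0$ with the following property. For every $\Delta t\in(0,1]$ and every $n$ with $t_n\ge1/c$, there are inputs with $\|u_k\|\le1$ and a ground truth with $\|y_n-\bar y_n\|_1=1$ such that*

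$$
\partial_\theta\mathcal E_n\ge e^{ct_n}.
$$

*In particular, this applies to every common norm bound above $4/5$.*

So the threshold does not depend on the time step. Above it, the choice $\Delta t=n^{-1/2}$ still allows gradients of size $e^{c\sqrt n}$. For arbitrary weights we have the following estimate (**SM** §A.4).

**Proposition 4.4.** *For $\eta>0$, put $\lambda=\eta-1+\min\{1,\frac1{3\eta}\}>0$ and $\rho=1+\lambda\Delta t\,(1+(1+\lambda)\Delta t)$. Then, for every $v\in\mathbb R^{2d}$,*

$$
\|\partial_\theta X_n\|\le U\,\frac{\rho^n-1}{\lambda},\qquad
\big(1-(1+\eta)\Delta t\big)_+^{2(n-k)}\|v\|\le\left\|\frac{\partial X_n}{\partial X_k}v\right\|\le\rho^{n-k}\|v\|.
$$

*Conversely, for $\eta>1$ and $0<\alpha<\Delta t$, some LEM of width one has $\partial_\theta y_n\ge\alpha^2(1+\alpha(\eta-1))^{n-2}$ for all $n\ge2$.*

For $\eta>1$ and $\Delta t\to0$, the worst growth exponent per unit of $t_n$ thus lies between $\eta-1$ and $\eta-1+\frac1{3\eta}$. The first bound is at most $Ut_n(1+\Gamma\Delta t/2)^n$, so it recovers the estimate $O(t_n+t_n^2)$ under (2).

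**Approximation of multiscale dynamical systems in the stable regime.** Consider states $\phi_n\in\mathbb R^{d_h}$, inputs $u_n\in[-1,1]^m$ and arbitrary rates $\tau_i\in(0,1]$, with

$$
\phi^i_n=(1-\tau_i)\phi^i_{n-1}+\tau_iF^i(\phi_{n-1},u_n),\qquad \mathbf o_n=g(\phi_{n-1},u_n),\qquad\phi_0=0.\tag{4}
$$

Put $D=d_h+m$ and $Q=[-1,1]^D$. Fix an integer $r\ge1$, constants $L>0$ and $\kappa\in(0,1)$, and a division of the state coordinates into *fast* and *slow* ones. Either group may be empty. Let $\mathcal F$ be the class of pairs $F:Q\to[-\frac12,\frac12]^{d_h}$, $g:Q\to\mathbb R^{d_o}$ such that:

- all weak partial derivatives of orders $0,\dots,r$ of all components are bounded by $L$;
- for each fast $i$, we have $|F^i(\phi,u)-F^i(\phi',u)|\le\kappa\|\phi-\phi'\|$ whenever $\phi$ and $\phi'$ have the same slow coordinates.

No stability is assumed of the slow dynamics. Let $\tau_*$ be the largest rate of a slow coordinate, with $\tau_*=0$ if there is none. The next result is proved in **SM** §A.5.

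**Proposition 4.5.** *Fix any $\eta_0\in(0,1]$ and $\Delta t\in(0,1]$. There are constants $A=A(\mathcal F)$ and $C=C(\mathcal F,\eta_0,\Delta t)$ such that the following holds. For all $\epsilon\in(0,\frac14)$, all $(F,g)\in\mathcal F$ and all rates $\tau_i$, there is a LEM with $\eta\le\eta_0$ that satisfies*

$$
\|\omega_n-(\phi_n,\mathbf o_n)\|\le\epsilon\,e^{A\tau_*n}\qquad\text{for all $n\ge1$ and all input sequences.}\tag{5}
$$

*Its width is at most $C\epsilon^{-D/(2r)}$ if $\Delta t=1$, and at most $C\epsilon^{-D/(2r)}\log(1/\epsilon)$ otherwise. Only $b_2$ depends on the rates. Only $W_y$ depends on $(F,g)$, and this dependence is affine and continuous in the uniform norm. Finally, $\|\mathcal W\|\le\exp\exp(C\log^2(1/\epsilon))$.*

Take $\tau_i=1$ and no fast coordinates. After rescaling and clipping, this recovers the approximation of bounded Lipschitz systems over a fixed horizon, and the independence of the size from the time scale, in Propositions 4.4 and 4.5 of Rusch et al. (2022).

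With contracting fast coordinates, the same width serves for all $n\le T/\tau_*$, where $T$ is fixed and $\tau_*$ is arbitrarily small. This is the horizon over which the slow variables move by an amount of order one. With no slow coordinates, it serves for all time.

If $\eta_0<4/5$, Propositions 4.1 and 4.2 apply to these same networks. If also $\Delta t=1/N$ with $N\ge4$, then by Proposition 4.4 every Jacobian over at most $N$ steps changes norms by a factor between $e^{-5}$ and $5$.

**Optimality of the width.** The last result is proved in **SM** §A.6.

**Proposition 4.6.** *Let $\epsilon$ be small and $\tau_i=1$. Suppose that for each system in $\mathcal F$, some LEM of width $d$ approximates $\phi_n$ within $\epsilon$ for $n\le d_h+1$ and all inputs. Then, with $c=c(\mathcal F)>0$:*

*(i) if the parameters depend continuously on the system, then $d\ge c\,\epsilon^{-D/(2r)}$;*

*(ii) if the parameters are bounded by $B\ge3$, however they are chosen, then $d\ge c\,\epsilon^{-D/(2r)}\big(\log(1/\epsilon)+\log\log B\big)^{-1/2}$.*

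*Moreover, the contraction hypothesis in Proposition 4.5 cannot simply be dropped:*

*(iii) for large even $N$, there is a system (4) with $d_h=2$, $m=1$, rates $(1,1/N)$ and first derivatives bounded by $2$, such that approximating $\phi_N^2$ within $0.09$ on all inputs requires width $e^{cN}$, whatever the weights.*

Parts (i) and (ii) do not assume $\Lambda<1$. Hence gradient stability costs at most logarithmic factors in width, compared with continuous constructions or with networks whose weights are as large as our readout. For $\Delta t=1$ and continuous constructions, it costs only a constant factor.

## 5 Discussion

Whether bounds on the recurrent norms rule out exploding gradients in LEM is decided by the loop gain (3). The time step changes the speed of an explosion but not the threshold. Below the threshold, LEM still approximates multiscale systems with essentially optimal width.

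These results have three limitations. First, the threshold concerns the worst case over widths, weights and inputs, and a particular network above it may behave well. Second, the readout in Proposition 4.5 is very large. Derivatives of $\omega_n$ carry the factor $\|\mathcal W\|$, so they are bounded uniformly in $n$ and the time scales, but not in $\epsilon$. Third, we make no claim that training finds these networks. The smallest possible readout and the exact growth exponent above the threshold remain open.

---

# Supplementary Material

## A Supplement to the rigorous analysis of LEM

Every coordinate $x$ of $z$ or $y$ in (1) is updated by

$$
x'=(1-\alpha)x+\alpha c,\qquad\alpha=s\Delta t,\qquad s=\hat\sigma(\mathsf A),\qquad c=\sigma(\mathsf C).
$$

We call $s$ the *gate*, $c$ the *candidate*, and $\mathsf A,\mathsf C$ their pre-activations. Let $\delta$ denote the derivative with respect to a parameter, or along a perturbation of an earlier state, with the inputs held fixed. We call such a derivative a *variation*. Since $\hat\sigma'=s(1-s)$ and $\sigma'=1-c^2$,

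$$
\delta x'=(1-\alpha)\,\delta x+\alpha\big[(1-s)(c-x)\,\delta\mathsf A+(1-c^2)\,\delta\mathsf C\big].\tag{6}
$$

A parameter $\theta$ appears explicitly in only one pre-activation, and its explicit contribution to that variation is at most $U$ in modulus.

We use two elementary facts, valid for $|x|,|c|\le1$:

$$
x'^2=(1-\alpha)x^2+\alpha c^2-\alpha(1-\alpha)(c-x)^2,\tag{7}
$$

$$
s\big[(1-s)|c-x|+1-c^2\big]\le1-\tfrac34(1-s)^2.\tag{8}
$$

The first follows by expansion. For the second, put $t=1-s$. The bracket is at most $t(1+|c|)+1-c^2\le1+t+t^2/4$, and $(1-t)(1+t+t^2/4)\le1-\frac34t^2$.

### A.1 Proof of Proposition 4.1

**Lemma A.1.** *Let $|\delta\mathsf A|\le a$ and $|\delta\mathsf C|\le w$, and put $\mu=\max\{w,a/2\}$. If $|\delta x|\le G(a,w)-\mu x^2$, then $|\delta x'|\le G(a,w)-\mu x'^2$.*

*Proof.* The case $\mu=0$ is trivial. Otherwise $G=G(a,w)=\mu+a^2/(4\mu)$. As $(1-s)^2\le1-\alpha$, Young's inequality gives

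$$
a(1-s)|c-x|\le\mu(1-\alpha)(c-x)^2+\frac{a^2}{4\mu}.
$$

Inserting this and $w\le\mu$ into (6), we obtain

$$
|\delta x'|\le(1-\alpha)(G-\mu x^2)+\alpha\big[G-\mu c^2+\mu(1-\alpha)(c-x)^2\big].
$$

By (7), the right side equals $G-\mu x'^2$. ∎

Now let $\delta=\partial_\theta$, fix $n$, and put $Y=\max_{k\le n}\|\delta y_k\|$ and $Z=\max_{k\le n}\|\delta z_k\|$. Each neuron starts with $x=\delta x=0$. By the lemma, its variation is at most $G(a,w)$ up to step $n$, provided that $a$ and $w$ bound the variations of its pre-activations at all these steps. The function $G$ is monotone, positively homogeneous, and $1$-Lipschitz in each argument.

If $\theta$ belongs to the update of $z$, it follows that

$$
Z\le G(\eta_1,\eta_z)Y+U,\qquad Y\le G(\eta_2Y,\eta_yZ)\le\Lambda Y+\eta_yU.
$$

If $\theta$ belongs to the update of $y$, then

$$
Z\le G(\eta_1,\eta_z)Y,\qquad Y\le G(\eta_2Y,\eta_yZ)+U\le\Lambda Y+U.
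$$

Solving for $Y$ proves the first claim. The second follows from $\Lambda\le\frac15+\frac54\eta^2$. ∎

### A.2 Proof of Proposition 4.2

Apply Lemma A.1 with $a=w=\mu=\frac45$, so that $G=1$. Consider a perturbation of the state such that

$$
|\delta x|\le1-\tfrac45x^2\quad\text{for every neuron }x.
$$

All pre-activations then have variation at most $\frac45$. Hence the condition is preserved by the update of $z$, and then by the update of $y$. It holds whenever $\|\delta X\|\le\frac15$, and it implies $\|\delta X\|\le1$. This gives $\|\partial X_n/\partial X_k\|\le5$.

By (6) and (8), the derivative of $X_k$ in $\theta$ with $X_{k-1}$ held fixed has norm at most $U\Delta t$. Summing over $k$ in the chain rule gives $\|\partial_\theta X_n\|\le5Ut_n$. ∎

### A.3 Proof of Proposition 4.3

The idea is that a neuron nearly attains the gain $G$ if its candidate oscillates rapidly and $\delta\mathsf A$ changes sign in step with it. We produce the sign changes by freezing the neuron while its predecessors are reset.

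**The network.** Put

$$
Y_k=\tfrac12\eta_y\eta_z\Lambda^k,\qquad Z_k=G(\eta_1,\eta_z)Y_k,
$$

and choose $K$ with $\eta_yZ_K\ge4$. We use the following neurons, in this order:

$$
o,\ h^+,\ h^-,\ p_0,\ q_0,\ h_0,\ \dots,\ p_K,\ q_K,\ h_K.
$$

Those named $h$ are coordinates of $z$, and the others are coordinates of $y$. We pad $z$ with disconnected coordinates, whose variations remain zero and which we ignore. The recurrent parts of the pre-activations are as follows.

| neuron | gate | candidate |
|---|---|---|
| $h^\pm$ | $0$ | $\eta_z\,o$ |
| $p_0,\ q_0$ | $0$ | $\frac12\eta_y(h^+-h^-)$ |
| $h_k$ | $\eta_1p_k$ | $\eta_zq_k$ |
| $p_{k+1},\ q_{k+1}$ | $\eta_2p_k$ | $\eta_yh_k$ |
| $o$ | $0$ | $\eta_yh_K$ |

The four norm bounds hold. All biases are zero, and $\theta$ is the bias in the candidate of $o$.

Give each pre-activation its own input channel. The inputs can then realize any prescribed gates in $(0,1)$ and candidates in $(-1,1)$. Our prescribed values will lie in compact subsets of these intervals that do not depend on $n$ or $\Delta t$. One scaling of the input matrices therefore ensures $\|u_k\|\le1$.

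**Programs.** A *block* consists of $\lceil1/\Delta t\rceil$ steps. In a block, one neuron is *active*, with a constant gate and candidate. Every other neuron is *idle*: its gate is $\gamma$ and its candidate equals its own state, so that its state does not move. We first analyze (6) with $\gamma=0$, and take $\gamma>0$ at the end.

A *program* is a finite sequence of blocks that takes each neuron it activates from state $0$ back to state $0$. Its number of blocks and its gates are independent of $\Delta t$, and its candidates are bounded away from $\pm1$ uniformly in $\Delta t$.

Write $\delta$ for the vector of all variations and $\delta^{\rm in}$ for its initial value. While $o$ is idle, $\delta o$ is constant and (6) is linear in $\delta$. Each other neuron reads only earlier neurons, and the bracket in (6) is at most $3\max_j\eta_j$ times their largest variation. Induction along the order gives

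$$
\|\delta\|\le C_0\|\delta^{\rm in}\|\quad\text{as long as $o$ is idle},\tag{9}
$$

where $C_0$ depends only on the network.

We say that a variation *can be set to* $\nu\in\mathbb R$ if, for every $\xi>0$, some program with $o$ idle brings it within $\xi\|\delta^{\rm in}\|$ of $\nu\,\delta o$, for all $\delta^{\rm in}$ and all $\Delta t$. When setting $\delta x$ for a neuron $x$, we also require that no neuron later than $x$ is activated. The attainable values $\nu$ form a closed set.

**Lemma A.2.** *Let $x\ne o$ have pre-activations $\mathsf A,\mathsf C$, and let $a,w\in\mathbb R$. Suppose that, using only neurons before $x$, one can set $\delta\mathsf C$ to $w$, and can set $\delta\mathsf A$ to either of $\pm a$ without changing $\delta\mathsf C$. Then $\delta x$ can be set to $ac+w(1-c^2)$ for every $c\in[0,1]$.*

*Proof.* By closedness we may assume $c<1$. For $0<s\le\frac14$, put

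$$
\beta=(1-s\Delta t)^{\lceil1/\Delta t\rceil}\in[1-2s,e^{-s}].
$$

Set $\delta\mathsf C$ to $w$, and then repeat the following round $R$ times.

1. Set $\delta\mathsf A$ to $a$. Activate $x$ for one block with gate $s$ and candidate $c$.
2. Set $\delta\mathsf A$ to $-a$. Activate $x$ for one block with gate $s$ and candidate $-\beta c$.

In each round, $x$ moves from $0$ to $(1-\beta)c$ and then exactly back to $0$. In particular, $|x|\le2s$ throughout.

Let the auxiliary programs have accuracy $\xi'$. By (9), whenever $x$ is active, the bracket in (6) equals

$$
\big(ac+w(1-c^2)\big)\,\delta o+O(s+\xi')\|\delta^{\rm in}\|,
$$

with a constant independent of $R$ and $\Delta t$. The final value of $\delta x$ is a convex combination of these brackets and its initial value, and the initial value has weight $\beta^{2R}\le e^{-2sR}$. Choose $s$ and $\xi'$ small, and then $R$ large. ∎

With $a=0$ and $c\in\{0,1\}$, the lemma shows that each of $\delta h^\pm$ can be set to $\eta_z$ or to $0$ without affecting the other. A second application shows that $\delta p_0$ and $\delta q_0$ can be set to $\pm Y_0$.

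Suppose that $\delta p_k$ and $\delta q_k$ can be set to $\pm Y_k$. Since $p_k$ precedes both $q_k$ and $h_k$, setting $\delta p_k$ changes neither $\delta q_k$ nor $\delta h_k$. The lemma, with the maximizing value of $c$, shows that $\delta h_k$ can be set to

$$
\pm G(\eta_1Y_k,\eta_zY_k)=\pm Z_k.
$$

It then shows that $\delta p_{k+1}$ and $\delta q_{k+1}$ can be set to $\pm G(\eta_2Y_k,\eta_yZ_k)=\pm Y_{k+1}$. By induction, $\delta h_K$ can be set to $Z_K$.

**Closing the loop.** A *cycle* is the following program. First set $\delta h_K$ to $Z_K$. Next set the variation of each remaining neuron other than $o$ to some fixed attainable value, proceeding in reverse order. Finally, activate $o$ for many blocks with gate $\frac12$ and candidate $0$. In this last phase, the bracket in (6) is $\eta_y\delta h_K+1$.

A cycle therefore acts by an affine map $\delta\mapsto\mathsf M\delta+\mathsf f$. There is a fixed vector $v$, with $v_o=\eta_yZ_K\ge4$, such that for any $\xi>0$ we can arrange

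$$
\|\mathsf M\delta-(\delta o)\,v\|\le\xi\|\delta\|,\qquad\|\mathsf f-e_o\|\le\xi,\tag{10}
$$

uniformly in $\Delta t$. Here $e_o$ is the unit vector of $o$. Fix a cycle that achieves $\xi=1/(2\|v\|)$.

Now let $\gamma>0$. The states are unchanged. The cycle has $O(1/\Delta t)$ steps, each an affine map within $O(\Delta t)$ of the identity, and each changes by $O(\gamma\Delta t)$. Hence $\mathsf M$ and $\mathsf f$ change by $O(\gamma)$, uniformly in $\Delta t$. For small $\gamma$, (10) holds with $\xi=1/\|v\|\le\frac14$.

Consider the convex cone $\mathcal C=\{\delta:\|\delta\|\le\|v\|\,\delta o\}$. We have $\mathsf f_o\ge\frac34$ and $\|\mathsf f\|\le\frac54$, so $\mathsf f\in\mathcal C$. For $\delta\in\mathcal C$, (10) gives

$$
(\mathsf M\delta)_o\ge3\,\delta o,\qquad\|\mathsf M\delta\|\le(\|v\|+1)\,\delta o,
$$

so $\mathsf M\delta\in\mathcal C$. Starting from $\delta=0$, after $j\ge1$ cycles we thus have $\delta\in\mathcal C$ and $\delta o\ge3^j/4$.

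Given $n$, run as many cycles as fit into $n$ steps. Their number satisfies $j\ge t_n/C_1-1$, with $C_1$ independent of $\Delta t$. Leave all neurons idle for the remaining steps. This changes $\delta$ by $O(\gamma)(\|\delta\|+1)$, so $\delta o\ge3^j/8$ at step $n$ if $\gamma$ was chosen small enough.

Finally, $y_n=0$, and the ground truth $\bar y_n=-e_o$ gives $\partial_\theta\mathcal E_n=\delta o$. The proposition follows for sufficiently small $c$. ∎

### A.4 Proof of Proposition 4.4

Suppose that a neuron and all the neurons it reads have variation at most $P$. By (6) and (8), with $t=1-s$,

$$
\begin{aligned}
|\delta x'|&\le(1-\Delta t)|\delta x|+\Delta t\big[tP+(1-\tfrac34t^2)(\eta P+U)\big]\\
&\le(1-\Delta t)|\delta x|+\Delta t\big[(1+\lambda)P+U\big],
\end{aligned}
$$

because $t-\frac34\eta t^2\le\min\{1,\frac1{3\eta}\}$.

Let $P_0=\|\delta X_{n-1}\|$. Then $\|\delta z_n\|\le P_1:=P_0+\Delta t(\lambda P_0+U)$, and

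$$
\|\delta y_n\|\le(1-\Delta t)P_0+\Delta t\big[(1+\lambda)P_1+U\big]=P_0+\Delta t(\lambda P_0+U)\big(1+(1+\lambda)\Delta t\big).
$$

Thus $\|\delta X_n\|+U/\lambda$ grows by at most the factor $\rho$ per step, which proves the first bound. Replacing $U$ by $0$ gives the upper bound on the Jacobian.

For a perturbation of the state, (6) and (8) also show that each of the two half-steps changes $\delta X$ by at most $(1+\eta)\Delta t\|\delta X\|$. This gives the lower bound on the Jacobian.

For the converse, take $W_z=W_y=\eta$, $W_1=W_2=0$, $b_z=b_y=0$, zero inputs, and constant gates $\alpha/\Delta t$. The state stays at zero. For $\theta=b_y$,

$$
\delta z_n=(1-\alpha)\delta z_{n-1}+\alpha\eta\,\delta y_{n-1},\qquad
\delta y_n=(1-\alpha)\delta y_{n-1}+\alpha\eta\,\delta z_n+\alpha.
$$

Both quantities are at least $\alpha^2$ at $n=2$. Their minimum then grows by at least the factor $1+\alpha(\eta-1)$ per step. ∎

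### A.5 Proof of Proposition 4.5

In this subsection, $C$ depends only on $\mathcal F$, $\eta_0$ and $\Delta t$, and may change between occurrences. Define the filter

$$
(H_\tau x)_n=\tau\sum_{k=1}^n(1-\tau)^{n-k}x_k.
$$

For $\tau\in(0,1]$ it has norm at most $1$ on bounded sequences, and $H_1$ is the identity. A neuron with a constant gate applies $H_\alpha$ to its candidates, where $\alpha$ can be any number in $(0,\Delta t)$. We first show that this range is enough.

**Lemma A.3.** *For $0<\chi\le\frac14$, there are $\lambda_1,\dots,\lambda_J\in(0,\Delta t)$ and real numbers $c_j$ such that $\tilde H_\tau=\sum_jc_jH_{\lambda_j\tau}$ satisfies $\|\tilde H_\tau-H_\tau\|\le\chi$ for all $\tau\in(0,1]$. Here $J=1$ if $\Delta t=1$, and $J\le C\log(1/\chi)$ otherwise. Also, $\sum_j|c_j|\le(CJ)^J$.*

*Proof.* For complex $|v|<1$, we have $|1-(1-v)\tau|\le1-\tau(1-|v|)$. Summing the kernel shows that $R(v)=H_{(1-v)\tau}$ is holomorphic in operator norm, with $\|R(v)\|\le2/(1-|v|)$ uniformly in $\tau$. If $\Delta t=1$, Cauchy's estimate lets us take $c_1=1$ and $\lambda_1=1-\chi/C$.

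Otherwise, space the $\lambda_j$ equally in $[\Delta t/2,3\Delta t/4]$. Put $v_j=1-\lambda_j$, $\varrho=1-\Delta t/4$ and

$$
\mathsf B(v)=\prod_{j=1}^J\frac{\varrho(v-v_j)}{\varrho^2-v_jv},\qquad c_j=-\frac{\mathsf B(0)}{v_j\mathsf B'(v_j)}.
$$

The residue theorem gives

$$
R(0)-\sum_jc_jR(v_j)=\frac1{2\pi i}\oint_{|v|=\varrho}\frac{\mathsf B(0)R(v)}{v\,\mathsf B(v)}\,dv.
$$

On the contour, $|\mathsf B|=1$. Since $v_j\le\varrho^2$, we have $|\mathsf B(0)|\le\varrho^J$. The error is therefore at most $8\varrho^J/\Delta t$. The spacing of the nodes gives $|\mathsf B'(v_j)|\ge(CJ)^{-J}$, which bounds the coefficients. ∎

Next we build one stage of the network.

**Lemma A.4.** *Let $f:Q\to\mathbb R$ have derivatives of orders $0,\dots,r$ bounded by $L$. Let $0<\zeta\le\frac14$, $0<\eta'\le1$ and $\tau\in(0,1]$. There is a module of $z$-neurons that read a sequence $\xi_n\in Q$, and $y$-neurons that read these $z$-neurons, with a readout $\mathsf R$ such that*

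$$
|\mathsf Ry_n-(H_\tau f(\xi))_n|\le\zeta\quad\text{for all $n$ and all sequences $\xi$.}
$$

*The gates are constant, and the incoming weights of each neuron have absolute sum at most $\eta'$. The number of neurons is at most $CJ\zeta^{-D/(2r)}$, where $J=1$ if $\Delta t=1$ and $J\le C\log(1/\zeta)$ otherwise. Moreover, $\log\|\mathsf R\|\le\zeta^{-C}\log(2/\eta')$. Only the gate biases of $y$ depend on $\tau$. Only the weights from $z$ to $y$ depend on $f$, and they do so affinely and continuously.*

*Proof. Step 1: splitting a polynomial.* By Jackson's theorem, there is a polynomial $P$ of degree less than $M$ in each variable with $\sup_Q|f-P|\le CM^{-r}$, and $P$ can be obtained from $f$ by a bounded linear operator on $C(Q)$. Choose $M=\mu^2\le C\zeta^{-1/r}$, with an integer $\mu\ge2$, so that the error is at most $\zeta/2$. The coefficients of $P$ in the tensor Chebyshev basis $(T_\beta)$ are bounded by $C$.

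Put $k=\lfloor D/2\rfloor$ and write $\xi=(\xi',\xi'',t)$ with $\xi',\xi''\in\mathbb R^k$. Define

$$
w(\xi)=(\xi'',T_\mu(t)),\qquad\mathcal I=\{0,\dots,M-1\}^k\times\{0,\dots,\mu\}.
$$

When $D$ is even, omit $t$, the last entry of $w$, and the last factor of $\mathcal I$. In both cases $|\mathcal I|\le2M^{D/2}$. Group the terms of $P$, using the identity $T_{j\mu+i}=2T_i\cdot(T_j\circ T_\mu)-T_{j\mu-i}$ repeatedly when $D$ is odd. This yields

$$
P(\xi)=\sum_{\beta\in\mathcal I}q_\beta(\xi',t)\,T_\beta(w(\xi)).
$$

Each $q_\beta$ is a polynomial with exponents in $\mathcal I$, depends linearly on $P$, and is bounded by $M^C$ on $Q$. Thus $P=\Psi\circ\Phi$, where

$$
\Phi(\xi)=\big(w(\xi),(q_\beta(\xi',t))_\beta\big),\qquad\Psi(w,q)=\sum_\beta q_\beta T_\beta(w).
$$

The map $\Psi$ does not depend on $f$. Let $\Omega=\{\|w\|\le1+M^{-2},\ \|q\|\le M^C+1\}$. For $j\le M$, we have $|T_j|\le3$ and $|T_j'|\le3M^2$ on $[-1-M^{-2},1+M^{-2}]$. Hence both the supremum and the Lipschitz constant of $\Psi$ on $\Omega$ are at most $M^C$.

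*Step 2: realizing the two factors with small weights.* Each $\sigma^{(j)}$ is a nonzero integer polynomial of degree $j+1$ in $\sigma$. Choose $b$ so that $\sigma(b)\in(0,\frac12)$ is a rational number, with denominator at most $M^C$, that avoids the roots of these polynomials for all $j\le DM+2$. For these $j$,

$$
|\sigma^{(j)}(b)|\ge e^{-M^C},\qquad\sup|\sigma^{(j)}|\le e^{M^C}.
$$

For $\varsigma\in\{\sigma,\sigma'\}$, $\alpha\in\mathcal I$ and $0<h\le1$, the mean value theorem for finite differences gives

$$
h^{-|\alpha|}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\varsigma(b+h\beta\cdot x)=x^\alpha\varsigma^{(|\alpha|)}(b'),\qquad|b'-b|\le h|\alpha|\|x\|.
$$

So, on $\|x\|\le2$, every monomial $x^\alpha$ with $\alpha\in\mathcal I$ is within $he^{M^C}$ of a combination of the same $|\mathcal I|$ functions $\varsigma(b+h\beta\cdot x)$. The coefficients are at most $h^{-DM}e^{M^C}$.

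Taking $\varsigma=\sigma$ and $x=(\xi',t)$ approximates all the $q_\beta$ and $T_\mu(t)$ at once. The $k$ further neurons $\sigma(b+h\xi''_i)$ supply $\xi''$. This approximates $\Phi$.

Taking $\varsigma=\sigma'$ and $x=w$ approximates $\Psi$ by $\sum_\beta\ell_\beta(q)\,\sigma'(b+h\beta\cdot w)$, where the $\ell_\beta$ are linear forms. We replace each term by the two-neuron expression

$$
\frac{\sigma(b+h\beta\cdot w+h'\ell_\beta(q))-\sigma(b+h\beta\cdot w)}{h'},
$$

at the cost of an error of at most $h'|\ell_\beta(q)|^2$.

Given $\chi,\eta''\in(0,1]$, choose $h=\chi\eta''e^{-M^C}$ and $h'=\chi\eta''h^{2DM}e^{-M^C}$. Then each of $\Phi$ on $Q$ and $\Psi$ on $\Omega$ is approximated within $\chi$ by a network $x\mapsto\mathsf O\,\sigma(\mathsf Ix+b)$ with $O(M^{D/2})$ neurons and

$$
\|\mathsf I\|\le\eta'',\qquad\log\|\mathsf O\|\le M^C\log\frac2{\chi\eta''}.\tag{11}
$$

Call these networks $\tilde\Phi$ and $\tilde\Psi$. Only the outer matrix of $\tilde\Phi$ depends on $f$, and it does so affinely.

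*Step 3: assembly.* Take $\chi=\zeta M^{-C'}$ with $C'$ large, and apply Lemma A.3. Construct $\tilde\Phi$ with $\eta''=\eta'$. As $z$-neurons, use $J$ copies of each of its neurons, with gates $\lambda_j/\Delta t$. Then

$$
v_n=(\tilde H_1\tilde\Phi(\xi))_n
$$

is a linear function of $z_n$. It satisfies $\|v_n-\Phi(\xi_n)\|\le\chi M^C\le M^{-2}$, so $v_n\in\Omega$.

Let $S_0\ge1$ be the bound on the norm of this linear function supplied by (11) and Lemma A.3. It does not depend on $f$. Construct $\tilde\Psi$ with $\eta''=\eta'/S_0$. As $y$-neurons, use $J$ copies of each of its neurons, reading $v_n$, with gates $\lambda_j\tau/\Delta t$. Their incoming weights from $z_n$ have absolute sum at most $\eta'$.

A linear readout of $y_n$ now equals $(\tilde H_\tau\tilde\Psi(v))_n$. This is within $\chi M^C\le\zeta/2$ of $(H_\tau P(\xi))_n$. The bound on $\|\mathsf R\|$ follows by applying (11) twice. ∎

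*Proof of Proposition 4.5.* Fix the input sequence. On sequences $x_n\in[-1,1]^{d_h}$ with $x_0=0$, define

$$
(\mathcal Px)^i=H_{\tau_i}\big[(F^i(x_{n-1},u_n))_{n\ge1}\big].
$$

The solution $\phi$ of (4) is a fixed point of $\mathcal P$. Put

$$
L'=DL,\qquad S=\max\Big\{1,\frac{2L'}{1-\kappa}\Big\},\qquad A=2SL',\qquad\kappa'=\frac{1+\kappa}2,
$$

and introduce the norm

$$
\|x\|_*=\sup_n\,(1+A\tau_*)^{-n}\max\big\{\|x_n^{\rm fast}\|,\ S\|x_n^{\rm slow}\|\big\}.
$$

Let $E=\|x-x'\|_*$. For a fast coordinate $i$,

$$
|(\mathcal Px-\mathcal Px')^i_n|\le(\kappa+L'/S)(1+A\tau_*)^nE\le\kappa'(1+A\tau_*)^nE.
$$

For a slow coordinate $i$,

$$
S\,|(\mathcal Px-\mathcal Px')^i_n|\le SL'\tau_*\sum_{k=1}^n(1+A\tau_*)^{k-1}E\le\tfrac12(1+A\tau_*)^nE.
$$

Thus $\mathcal P$ contracts by the factor $\kappa'$, uniformly in the rates and the inputs.

We run the iterates of $\mathcal P$ side by side in one LEM, with increasing accuracy. Fix $\vartheta\in(\kappa',1)$, and put $\zeta_k=\vartheta^k/4$, $x^{(0)}=0$ and $\mathsf R_0=0$. Stage $k$ consists of one module from Lemma A.4 for each $F^i$, with rate $\tau_i$, accuracy $\zeta_k$, and

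$$
\xi_n=(x^{(k-1)}_{n-1},u_n),\qquad\eta'=\eta_0/\max\{1,\|\mathsf R_{k-1}\|\}.
$$

Write $x^{(k)}_n=\mathsf R_ky_n$ for its output.

The $z$-neurons read a linear function of $y_{n-1}$ and $u_n$, and the $y$-neurons read $z_n$. So the stages together form a LEM with $W_1=W_2=0$, and the choice of $\eta'$ gives $\eta\le\eta_0$. By induction, $\|x^{(k)}_n\|\le\frac12+\zeta_k\le1$, so every module receives inputs in $Q$. Moreover,

$$
\|x^{(k)}-\phi\|_*\le\kappa'\|x^{(k-1)}-\phi\|_*+S\zeta_k.
$$

Therefore $\|x^{(k)}-\phi\|_*\le C\vartheta^k$.

Stop at the first $K\ge1$ with $C\vartheta^K\le\epsilon/(2+2L')$. Add a final stage for $g$, with rate $1$ and accuracy $\epsilon/2$. Reading out stage $K$ and this final stage gives (5).

The stage widths are bounded by a geometric series, with sum at most $CJ\epsilon^{-D/(2r)}$, where $J$ is the largest value used. This is the asserted width. The dependence on the rates and on $(F,g)$ is inherited from Lemma A.4.

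Finally, each stage multiplies $\log(2\max\{1,\|\mathsf R_k\|\}/\eta_0)$ by at most $\epsilon^{-C}$. There are $O(\log(1/\epsilon))$ stages, which gives the bound on $\|\mathcal W\|$. ∎

### A.6 Proof of Proposition 4.6

We use two bounds on the VC dimension from Anthony & Bartlett (1999).

- *Theorem 8.8, due to Bartlett, Maiorov and Meir.* A feedforward network of fixed depth with $W$ weights, whose activation has at most $\ell$ polynomial pieces of degree at most $\ell$, has VC dimension $O(W\log(W\ell))$.
- *Theorem 8.14, based on work of Karpinski and Macintyre.* A class with $W$ real parameters that is computed by $t$ arithmetic operations, exponentials and comparisons has VC dimension $O(t^2W^2)$.

**A family of systems.** For a small constant $c_0>0$ and $a\in[-1,1]^P$, take $g=0$ and

$$
F^1=c_0u^1+\sum_{j=1}^Pa_j\psi_j(\phi,u),\qquad F^i=c_0\phi^{i-1}\quad(i\ge2).
$$

The $\psi_j$ are rescaled translates of one smooth bump, with height $2\epsilon$ and radius $C\epsilon^{1/r}$. Their supports are disjoint and lie in

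$$
\prod_{i=1}^{d_h}[-c_0^i,0]\times(0,1]\times[-1,1]^{m-1}.
$$

For large $C$, all these systems belong to $\mathcal F$, and we can take $P\ge c\epsilon^{-D/r}$.

The bumps vanish when $u^1\le0$. Such inputs therefore steer $\phi_{d_h}$ to any point of $\prod_i[-c_0^i,0]$, independently of $a$. One more input reaches the center of any chosen bump. Hence there are $P$ input sequences, independent of $a$, such that on the $j$-th one

$$
\phi^1_{d_h+1}-c_0u^1_{d_h+1}=2\epsilon a_j.\tag{12}
$$

**Part (i).** A LEM of width $d$ has at most $Cd^2$ parameters. If $Cd^2<P$, the Borsuk–Ulam theorem gives $a$ with $\|a\|=1$ such that $a$ and $-a$ are assigned the same LEM. By (12), the two systems differ by $4\epsilon$ on some input. This is impossible, since both are within $\epsilon$ of that LEM. Hence $Cd^2\ge P$.

**Part (ii).** Approximate $\sigma$ within $\chi$ on $\mathbb R$ by a piecewise polynomial $\tilde\sigma$ with values in $[-1,1]$. Slightly rescaled Taylor polynomials on unit intervals, with constant tails, achieve this with $O(\log(1/\chi))$ pieces of degree $O(\log(1/\chi))$. Substitute $\tilde\sigma$ for $\sigma$ throughout (1), including in $\hat\sigma$.

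The states remain in $[-1,1]$, and the output after $d_h+1$ steps changes by at most $\chi(dB)^C$. Choose $\chi=\frac\epsilon2(dB)^{-C}$.

After unrolling, the modified LEM is a feedforward network of fixed depth with $O(d^2)$ weights. Its products can be written using squares. The square, the identity and $\tilde\sigma$ can be merged into one activation, by translating their bounded ranges of arguments to disjoint intervals.

By (12), these networks, with $c_0u^1_{d_h+1}$ subtracted from the output, shatter $P$ sequences. Therefore

$$
c\,\epsilon^{-D/r}\le Cd^2\big(\log(2d)+\log\log(B/\epsilon)\big).
$$

Either $d\ge\epsilon^{-D/(2r)}$ or $\log(2d)\le C\log(1/\epsilon)$. In both cases (ii) follows.

**Part (iii).** Let $[\,\cdot\,]$ denote clipping to $[-\frac12,\frac12]$, and put $h=2^{-N/2}$. Take

$$
F^1=[2\phi^1+f(u)],\qquad F^2=[\phi^1].
$$

Here $f$ vanishes for $u\le0$ and interpolates linearly between arbitrary values $f(jh)\in\{0,h\}$, for $1\le j\le1/h$. It is $1$-Lipschitz.

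On the input $(jh,0,\dots,0)$, we have $\phi^1_n=\min\{2^{n-1}f(jh),\frac12\}$. If $f(jh)=0$, then $\phi^2_N=0$. Otherwise $\phi^1_n=\frac12$ for $n\ge N/2$, and

$$
\phi^2_N\ge\tfrac12\big(1-(1-1/N)^{N/2}\big)\ge\tfrac12(1-e^{-1/2})>0.19.
$$

If width $d$ sufficed for every choice of $f$, then LEMs of width $d$ would shatter $2^{N/2}$ sequences of length $N$. By the second VC bound, $2^{N/2}\le(dN)^C$. Thus some $f$ requires $d\ge e^{cN}$ when $N$ is large. ∎
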